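\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Batch}{\mathrm{Batch}}

\title{The Time Complexity of Parallel Bandit Exploration:\\
Beating Elimination with Deferred Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study best-arm identification with a divisible resource, on which $m$ simultaneous pulls take time $\lambda(m)$ for a concave function $\lambda$. Earlier work measured the difficulty of this problem by a dynamic program $\Tcal$, the time taken by a planner who knows the gaps $\Delta_k$ and eliminates arms on the best schedule. We show that this planner can be beaten by an unbounded factor, and we find the true complexity. For every $\lambda$, every gap profile and every small enough failure probability $e^{-L}$, the optimal time is
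\[
\textstyle\lambda\big(L\sum_k\Delta_k^{-2}\big)+\Tcal\big(\{L/(k\Delta_k^2)\}_k\big)
\]
up to universal constants. First, in the fixed confidence setting, we attain this time without knowledge of the gaps and prove a matching lower bound against all asynchronous algorithms. Second, we prove matching bounds in the fixed deadline setting, where the lower bound had been left open. The same method determines the cost of batching in classical fixed-budget identification. With $n$ arms, $B$ pulls and $R$ batches, the minimax error exponent is of order $B/\big(H_2(\log n+n^{1/(F_{R+2}-1)})\big)$, where $H_2=\max_k k\Delta_k^{-2}$ and $F_R$ is the $R$-th Fibonacci number. In particular, $\Theta(\log\log n)$ batches are necessary and sufficient for the exponent that sequential halving obtains with $\log_2 n$.
\end{abstract}

\section{Introduction}

Best-arm identification (BAI) asks an agent to find which of $n$ reward distributions has the largest mean, using as few samples as it can. When each sample is an expensive simulation or training run on a cluster, the scarce quantity is time. A pull finishes sooner when it is given more of the cluster, but the speed-up is sublinear. Small batches thus give frequent feedback at low throughput, and large batches do the reverse.

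\citet{T21} formalized this trade-off with a concave scaling function $\lambda$. Their central object is a dynamic program that schedules eliminations optimally when the gaps are known. Their fixed confidence algorithm comes within a factor $2^{O(\sqrt{\log n})}$ of the program, and they argued that the program is the intrinsic complexity of the problem. Their lower bound, however, requires $\lambda$ to lie between two linear functions and loses the ratio of the two slopes. It therefore leaves the sublinear case undecided. For a fixed deadline they gave a staged form of sequential halving and asked for lower bounds.

Elimination needs each rejection to be correct with probability $1-\delta$ at the moment it is made. We show that this requirement is what makes it slow. It is faster to set arms aside on weak evidence, to control the \emph{number} of resulting mistakes, and to find those mistakes later in batches of high throughput.

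\textbf{Our contributions} are the following.
First, we identify a quantity $\Psi$ that is the optimal time for high-confidence identification, up to universal constants, for every concave $\lambda$ and every gap profile. One fixed confidence algorithm attains it on all instances (Theorem~\ref{thm:fc}), and no algorithm, synchronous or not, does better (Theorem~\ref{thm:lb}). The planner's time can exceed $\Psi$ by a factor $(\log n)^{1-o(1)}$.
Second, we show that $\Psi$ also governs the fixed deadline setting (Theorem~\ref{thm:fd}). For power-law scaling, our algorithm has an error exponent of the same order as if it could work sequentially at peak throughput.
Third, we determine the minimax error exponent of fixed-budget BAI with $R$ batches, up to universal constants, for all $n$ and $R$ (Theorem~\ref{thm:fib}). For $R=1,2,3,4,5,\dots$ batches, the price is $n,n^{1/2},n^{1/4},n^{1/7},n^{1/12},\dots$, whereas staged elimination pays $n^{1/R}$.

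\subsection*{Related work}

Sequential BAI is well understood at fixed confidence \citep{KCG16,AKL26}. At a fixed budget $B$, Successive Rejects \citep{ABM10} and sequential halving \citep{KKS13} have an error exponent of order $B/(H_2\log n)$. The logarithm is unavoidable \citep{CL16}; see also \citet{G26}.

Parallel versions fix the batch size \citep{JJNZ16} or limit the number of rounds \citep{AAAK17,T21b}. \citet{JYTXX23}, \citet{JZZ25} and \citet{TD25} bound the number of batches used at fixed confidence. Bounds in expectation allow a slow recovery from rare misleading samples, while a deadline that must be met with probability $1-\delta$ does not. The closest hardness result is due to \citet{TZZ19}: at constant error probability, a budget within polylogarithmic factors of the optimum requires $\Omega(\log n/\log\log n)$ batches. We show that the error exponent behaves quite differently.

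Several of our tools have precedents. Flipping one arm above the best is the construction of \citet{KCG16} and \citet{CL16}. Nested hard instances appear in \citet{TZZ19}, and changes of measure that vary over time appear in \citet{KTH22}. \citet{TD25} combine doubling with a joint bound on the deviations of all arms. We read such a bound as a budget of lies, as in search games \citep{P02}. Our allocation normalizes inverse squared gaps by a threshold, as Tsallis-INF does \citep{ZS21}.

\section{Description of the Environment}
\label{sec:env}

We use the model of \citet{T21}. There are $n\ge2$ arms with $1$-sub-Gaussian rewards and means in $[0,1]$. For the analysis we order them as $\mu_1>\mu_2\ge\dots\ge\mu_n$. The algorithm does not know this order. Put
\[
\Delta_k=\mu_1-\mu_k\ \ (k\ge2),\qquad \Delta_1=\Delta_2,\qquad
H=\sum_{k=1}^n\Delta_k^{-2},\qquad H_2=\max_{k\ge2}k\Delta_k^{-2}.
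\]
A pull that holds a fraction $\alpha\in(0,1]$ of the resource lasts $\lambda(1/\alpha)$, and its reward is revealed when it ends. The fractions in use must sum to at most $1$ at all times. The known function $\lambda$ is an increasing concave bijection of $[0,\infty)$. Thus a batch of $m$ pulls can be run in time $\lambda(m)$. Algorithms may be randomized, and they may start pulls at any time and with different fractions.

We write $c,C$ for positive universal constants, which may change from line to line. They never depend on $\lambda$. ``Gaussian'' means Gaussian with unit variance, and powers of two include $1$.

\section{Fixed Confidence Setting}

Here the algorithm receives $\delta\in(0,1)$ and decides when to stop. We ask for the time by which it has returned the best arm with probability $1-\delta$. Let $L=\log(1/\delta)$.

Call a sequence of integers $n=a_0>a_1>\dots>a_I=1$ a \emph{chain}. For $y_2\ge\dots\ge y_n>0$, define
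\begin{equation}\label{eq:dp}
\Tcal(\{y_k\})=\min_{\text{chains}}\ \sum_{i=1}^I\lambda\big(a_{i-1}\,y_{a_i+1}\big).
\end{equation}
This is the time needed by a planner who must pull the arm of rank $k$ a total of $y_k$ times to remove it: step $i$ reduces $a_{i-1}$ arms to $a_i$. The program of \citet{T21} reuses samples between steps, which changes the value by a factor of at most $8$ (Lemma~\ref{lem:reuse}). Up to logarithmic terms, their planner uses $y_k=L\Delta_k^{-2}$.

To see why this is wasteful, divide all sample sizes by $q$. A given estimate is now wrong with probability far above $\delta$. However, the probability that $q$ estimates are wrong together is still about $e^{-L}$. While $k$ arms are in contention anyway, $k$ further mistakes merely double the number of doubtful arms. This suggests taking $q=k$, and paying separately for the work of finding the mistakes.

Accordingly, call $w_1=w_2\ge\dots\ge w_n>0$ a \emph{profile}, write $W=\sum_kw_k$, and define
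\begin{equation}\label{eq:psi}
\Psi(w)=\lambda(W)+\Tcal(\{w_k/k\}),\qquad \Psi_\mu(L)=\Psi\big(\{L\Delta_k^{-2}\}\big).
\end{equation}
The first term is the time to do all necessary work in one batch. The second is the time to learn where that work should go.

\subsection{An Algorithm for the Fixed Confidence Setting}

Algorithm~\ref{alg:fc} never eliminates an arm. For each arm $i$ it keeps a \emph{record} $(x_i,N_i)$. Here $N_i$ is the largest number of pulls of $i$ in one completed batch of the current epoch, and $x_i$ is the mean of those pulls.

An epoch has a confidence parameter $\Lambda$ and a power of two $K$. Below, $q$ ranges over $\{1,2,4,\dots,K\}$. Let $h(x)=\log_2^2(2x)$ and $\rho_{i,q}=\sqrt{\Lambda/(qN_i)}$. With high probability, fewer than $q$ records err by $\rho_{i,q}$ or more. Given a guess $S$ for the total work, set
\[
f_i(\theta)=\max_q\ \min\Big\{\frac{S}{q\,h(q)},\ \frac{16\Lambda}{(\theta-x_i+\rho_{i,q})_+^2}\Big\},
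\]
with $1/0=\infty$. Let $\hat\theta$ be the smallest $\theta\ge0$ with $\sum_if_i(\theta)\le4S$. Let $\rk_{i,q}$ be the position of arm $i$ when the arms are sorted by decreasing $x_i+2\rho_{i,q}$. The allocation is
\begin{equation}\label{eq:v}
v_i=9f_i(\hat\theta)+\sum_q\frac{S}{h(q)\,\rk_{i,q}\,h(\rk_{i,q})}.
\end{equation}
The first term checks every arm at the precision that its apparent gap calls for. The second gives extra pulls to the arms that could be the best.

The operation $\Batch(S,\gamma)$ computes \eqref{eq:v} from the current records and pulls each arm $i$ a total of $\lfloor2\gamma v_i\rfloor$ times. We call $\gamma$ the \emph{dose}. Both $\sum_q1/h(q)$ and $\sum_{k\ge1}1/(kh(k))$ are less than $2$, so the operation makes at most $80\gamma S$ pulls. Let $\ell=\lceil\log_2(4n)\rceil$. The universal constants $C_2,C_3,C_4$ are fixed in Appendix~\ref{app:fc}.

\begin{algorithm}[t]
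\caption{Deferred Verification Racing}\label{alg:fc}
\textbf{Input:} $\delta$. For epochs $s=1,2,\dots$:
\begin{enumerate}
\item Set $\tau=2^s\lambda(n)$, $L_s=\log(2ns^2/\delta)$ and $\Lambda=C_4L_s$. Let $K$ be the least power of two that is at least $\min\{n,L_s/\log(2n)\}$. Erase the records and pull every arm once.
\item \emph{Warm-up.} Run $\Batch(\bar S,\bar\gamma)$ $\ell$ times in succession, each time with duration $\tau/\ell$, where $\bar\gamma=4\ell^4/K$ and $\bar S=\lambda^{-1}(\tau/\ell)/(80\bar\gamma)$.
\item \emph{Lanes.} Set $S=\lambda^{-1}(\tau)/C_2$. For a time $C_3\tau$, run lanes $p=0,\dots,P=\lceil\log_2\ell\rceil$ concurrently on shared records. Lane $p$ owns a fraction $2^{-p-1}$ of the resource. It repeats $\Batch(S,\gamma_p)$ with duration $2^{-p}\tau$, where $\gamma_p=2^{-p-1}\lambda^{-1}(2^{-p}\tau)/(80S)$.
\item If some arm $a$ has $x_a-\rho_{a,1}>x_i+\rho_{i,1}$ for all $i\ne a$, return $a$.
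\end{enumerate}
\end{algorithm}

\subsection{Upper Bound}

\begin{theorem}\label{thm:fc}
Let $\bar L=\log(2n\log_2(2H)/\delta)$. On every instance, with probability at least $1-\delta$, Algorithm~\ref{alg:fc} returns the best arm within time
\[
C\,\Psi_\mu(\bar L)+C\,\ell\,\lambda(H\ell^5).
\]
The second term, which does not depend on $\delta$, can be omitted if $\log(1/\delta)\ge n\log(2n)$.
\end{theorem}

\begin{example}\label{ex:fc}
Since $w_k\le W/k$, the chain $a_i=\lfloor a_{i-1}^{2/3}\rfloor$ shows that
\[
\Tcal(\{w_k/k\})\le\sum_i\lambda\big(W/\sqrt{a_i+1}\big),
\]
a sum of $O(\log\log n)$ terms. If $\lambda(m)=m^\sigma$ with $\sigma\in(0,1]$, then $\Psi(w)=\Theta_\sigma(W^\sigma)$ for every profile. Once $\bar L\ge\ell^{5+1/\sigma}$, Algorithm~\ref{alg:fc} therefore takes time $O_\sigma((H\bar L)^\sigma)$, the duration of a single ideal batch.

Now let $w_k=u/k$ for $k\ge2$, with $u\ge n$, so that $W=\Theta(u\log n)$. A step of the planner from $a$ to $a'$ arms costs $(ua/(a'+1))^\sigma\ge\sigma u^\sigma\log(a/a')$. Hence the planner needs time $\sigma u^\sigma\log n$, which exceeds $\Psi$ by a factor $\Omega_\sigma((\log n)^{1-\sigma})$.

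With the same profile, take the Amdahl-type law $\lambda(m)=W+m$ for $m\ge1$, linear on $[0,1]$. A step that costs at most $W\log n$ has $a\le Ca'\log^2n$ for the planner, and $a\le C(a'\log n)^2$ in $\Tcal(\{w_k/k\})$. Thus the planner needs $\Omega(W\log n/\log\log n)$, while $\Psi=\Theta(W\log\log n)$. This also shows that the second term of \eqref{eq:psi} cannot be dropped.
\end{example}

\textbf{Proof Sketch:}
We track a number $j$ such that all but $2j-2$ arms have received a $1/j$ share of the pulls they need. Two batches of size about $Sj^{-c}$ reduce $j$ to $j^{9/10}$, and further if the gaps allow. The main combinatorial step (Lemma~\ref{lem:ladder}) charges the total duration of these batches to $\Psi$. The algorithm does not know $j$, but one of its lanes always runs at a suitable speed. Splitting the resource among lanes at worst squares the dose, which the analysis can afford.

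\subsection{Lower Bound}

\begin{theorem}\label{thm:lb}
Let $\mu$ be a Gaussian instance with means in $[0,1/2]$, and let $\delta\le1/16$. Suppose that an algorithm
\begin{enumerate}
\item[(i)] returns the best arm by time $T$ with probability at least $1-\delta$ on every relabeling of $\mu$, and
\item[(ii)] returns a wrong arm with probability at most $\delta$ on every Gaussian instance whose ordered gaps are at least those of $\mu$.
\end{enumerate}
Then $T\ge c\,\Psi_\mu(\log(1/\delta))$.
\end{theorem}

The algorithm in this theorem may be designed for $\mu$. Theorems~\ref{thm:fc} and~\ref{thm:lb} thus match on each such instance, up to a universal factor and an additive term independent of $\delta$. The additive term disappears when $\log(1/\delta)\ge\max\{n\log(2n),\log\log_2(2H)\}$.

\textbf{Comparison to Prior Work:}
The guarantee in Theorem~\ref{thm:fc} is of the same high-probability type as that of \citet{T21}, and Theorem~\ref{thm:lb} bounds that same quantity from below. Their lower bound concerns the expected time and carries the factor $\inf_{m\ge1}\lambda(m)/(m\lambda(1))$. This factor is zero for sublinear power laws and $1/(W+1)$ for the Amdahl-type law above, so their bound is consistent with Example~\ref{ex:fc}.

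\section{Fixed Deadline Setting}

The algorithm must now answer by a given time, and it is not told a confidence level. We describe its target by a profile $w$ and ask for an error exponent of order
\[
E_w(\mu)=\min_{k\ge2}w_k\Delta_k^2
\]
on all instances at once. This is the form of the classical guarantees. The \emph{harmonic} profile, $w_k=u/k$ for $k\ge2$, has $E_w=u/H_2$.

Algorithm~\ref{alg:fd} suspends low-ranked arms instead of eliminating them. In later rounds it samples the suspended arms again and reinstates those whose estimates improve the most. A \emph{schedule} consists of integers $n>b_1\ge\dots\ge b_R=1$, doses $0<\gamma_1\le\dots\le\gamma_R$, and an index $1\le r_0\le R$. Rounds $r$ with $r_0<r<R$ are \emph{appeal rounds}.

\begin{algorithm}[t]
\caption{Halving with Appeals}\label{alg:fd}
\textbf{Input:} a profile $w$ and a schedule. All arms start active. For $r=1,\dots,R$:
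\begin{enumerate}
\item In one batch, pull each active arm $\lceil\gamma_rw_{b_r}\rceil$ times. In an appeal round, the batch also pulls each suspended arm $i$ a total of $\lceil\gamma_rz_i\rceil$ times, where $z_i$ is its label. The estimate $x_i$ of each pulled arm becomes its mean in this batch.
\item Sort the active arms by decreasing $x_i$. Suspend the arm in each position $k\ge2b_r$, with label $z_i=w_{\lfloor k/2\rfloor}$.
\item In an appeal round, give each arm that was suspended when the round began the \emph{score} $\sqrt{z_i}\,(x_i^{\rm new}-x_i^{\rm old})$. Reactivate the $b_r$ arms with the highest scores (all, if there are fewer).
\end{enumerate}
\textbf{Return} the remaining active arm.
\end{algorithm}

\begin{theorem}\label{thm:fd}
Let $w$ be a profile.
\begin{enumerate}
\item[(a)] Let $K<n$ be a power of two and $\ell_K=\lceil\log_2(n/K)\rceil$. There is an algorithm that always finishes within time $C\Psi(w)+C\ell_K\lambda\big(W/(K\ell_K)\big)$ and errs on every instance $\mu$ with probability at most
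\[
n^{CK}\exp\big(-cE_w(\mu)\big).
\]
For the largest allowed $K$, the time is at most $C\Psi(w)$.
\item[(b)] Let $\log16\le L\le w_n/4$. If an algorithm with deadline $T$ errs with probability at most $e^{-L}$ on all Gaussian instances with $E_w(\mu)\ge L$, then $T\ge c\Psi(w)$.
\end{enumerate}
\end{theorem}

In particular, fix $0<d_1=d_2\le\dots\le d_n\le1/2$ and $L\ge n\log(2n)$. The shortest deadline that allows error $e^{-L}$ on all instances with $\Delta_k\ge d_k$ for every $k$ is $\Theta(\Psi(\{Ld_k^{-2}\}))$. To see this, apply (a) with $w_k=CLd_k^{-2}$ and (b) with $w_k=Ld_k^{-2}$.

\begin{example}
Let $\lambda(m)=m^\sigma$ and let the deadline be $T$. Use the harmonic profile, with $K$ of order $\min\{n,\log^{1/\sigma}(2n)\}$. By Example~\ref{ex:fc}, the error probability is at most
\[
\exp\Big(C_\sigma\log^{1+1/\sigma}(2n)-c_\sigma\frac{T^{1/\sigma}}{H_2\log n}\Big).
\]
At most $T^{1/\sigma}$ pulls fit before the deadline. The exponent is of the order that sequential halving would obtain if it could make all of them one at a time. The exponent proved for Staged Sequential Halving by \citet{T21} is $O_\sigma\big(T^{1/\sigma}/(H_2\log^{1/\sigma}n)\big)$.
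\end{example}

Finally, consider the classical batched model, which has no scaling function. An algorithm makes at most $B$ pulls in at most $R$ batches. It chooses the size and content of each batch from the results of the earlier ones. Let $F_0=0$, $F_1=1$, $F_{s+1}=F_s+F_{s-1}$, and
\[
\Gamma(n,R)=\log n+n^{1/(F_{R+2}-1)}.
\]

\begin{theorem}\label{thm:fib}
Let $n\ge2$ and $R,B\ge1$.
\begin{enumerate}
\item[(a)] There is an algorithm, depending only on $n,R,B$, that errs on every instance with probability at most $n^{Cn}\exp\big(-cB/(\Gamma(n,R)H_2)\big)$.
\item[(b)] For every algorithm and every $\bar H\ge4n$, there is a Gaussian instance with $H_2\le\bar H$ on which the error probability is at least $\frac14\exp\big(-CB/(\Gamma(n,R)\bar H)\big)$.
\end{enumerate}
\end{theorem}

Solving $\Gamma(n,R)=O(\log n)$ shows that the sequential exponent is attained, up to a constant, with $\log_\varphi(\log n/\log\log n)+O(1)$ batches and no fewer. Here $\varphi$ is the golden ratio. The Fibonacci numbers arise because a mistake takes one extra round to surface. The round that cuts $b_{r-1}$ arms to $b_r$ can afford $b_{r+1}$ mistakes, so its cost is proportional to $b_{r-1}/(b_rb_{r+1})$. Equalizing these costs gives the recurrence.

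\section{Summary}

At high confidence, the time needed for BAI with a divisible resource is $\Psi$ up to universal constants, in both settings and for every concave scaling function. The gain over elimination comes from making provisional decisions and verifying them later. We have not determined the optimal $\delta$-independent term, which matters at moderate confidence, or the best prefactors in Theorems~\ref{thm:fd} and~\ref{thm:fib}. Our constants are large, and we have not evaluated the algorithms empirically.

\appendix

\section{Properties of the Scaling Function and the Dynamic Program}

Since $\lambda$ is concave and $\lambda(0)=0$, the ratio $\lambda(m)/m$ is nonincreasing. Hence $\lambda$ is subadditive, and $\lambda(Am)\le A\lambda(m)$ for $A\ge1$. Multiplying the inputs of $\Tcal$ or $\Psi$ by $A\ge1$ therefore multiplies the value by at most $A$. We use these facts without comment.

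\begin{lemma}\label{lem:cap}
At most $\lambda^{-1}(t)$ pulls can start and end within a window of length $t$.
\end{lemma}
\begin{proof}
Such a pull holds a fraction $1/m$ with $m\le\lambda^{-1}(t)$. The product of its fraction and its duration is $\lambda(m)/m\ge t/\lambda^{-1}(t)$. These products sum to at most $t$.
\end{proof}

\begin{lemma}\label{lem:reuse}
For a chain, put $x_0=0$ and $x_i=y_{a_i+1}$. The value $\Tcal'=\min\sum_i\lambda(a_{i-1}(x_i-x_{i-1}))$ used by \citet{T21} satisfies $\Tcal'\le\Tcal(\{y_k\})\le8\Tcal'$.
\end{lemma}
\begin{proof}
The first inequality is clear. For the second, take a chain that attains $\Tcal'$. Let group $g$ consist of the steps with $x_i\in(2^{g-1},2^g]$, and merge each nonempty group into one step. If $i$ is the first step of group $g$, the merged step costs at most $4\lambda(a_{i-1}2^{g-2})$ in \eqref{eq:dp}. The interval $(2^{g-2},2^{g-1}]$ is covered by the intervals $(x_{i'-1},x_{i'}]$ with $i'=i$ or $i'$ in group $g-1$. All these steps have $a_{i'-1}\ge a_{i-1}$, so their costs in $\Tcal'$ sum to at least $\lambda(a_{i-1}2^{g-2})$. Each step is used at most twice.
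\end{proof}

The next lemma connects the upper and lower bounds. Its hypothesis involves $w_k/k^3$, which is what the lower bound argument supplies.

\begin{lemma}\label{lem:ladder}
Let $w$ be a profile, and let $S\ge W$ satisfy $\lambda(S)\ge\Tcal(\{w_k/k^3\})$. For any power of two $j_0<2n$, there are powers of two $j_0>j_1>\dots>j_m=1$ such that
\begin{equation}\label{eq:ladder}
j_{t-1}^{9/8}\,w_{j_t}\le3Sj_t^{1/4}\quad(1\le t\le m),\qquad\qquad
\sum_{t=1}^m\lambda\big(Sj_t^{-1/4}\big)\le55\,\lambda(S).
\end{equation}
\end{lemma}
\begin{proof}
Given $j_{t-1}>1$, let $j_t$ be the smallest power of two that satisfies the first inequality. To see that it exists, let $j$ be the largest power of two not exceeding $j_{t-1}^{9/10}$. Then $j\le j_{t-1}/2<n$, $j_{t-1}^{9/8}\le(2j)^{5/4}\le3j^{5/4}$ and $w_j\le S/j$, so $j$ qualifies. In particular
\begin{equation}\label{eq:decay}
j_t\le j_{t-1}^{9/10}.
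\end{equation}

Let $y_k=w_k/k^3$ and fix a chain $(a_i)$ that attains $\Tcal(\{y_k\})$. Consider $t\ge1$ with $j_t\ge4$, and put $b=j_t/2\ge2$. The minimality of $j_t$ gives $w_b>Sj_{t-1}^{-9/8}$, so $y_b>Sj_{t-1}^{-5}$. Assign $t$ to the step $i$ with $a_{i-1}\ge b>a_i$. This step costs at least $\lambda(a_{i-1}Sj_{t-1}^{-5})$. It also costs at most $\lambda(S)$, so
\[
j_t^{1/2}\le b\le a_{i-1}\le j_{t-1}^5.
\]
If $t<t'$ are assigned to the same step, then $j_t^{1/2}\le j_{t'-1}^5$. By \eqref{eq:decay}, this forces $0.9^{t'-1-t}\ge0.1$, and so $t'-t\le22$. Each step thus receives at most $23$ indices, which gives
\[
\sum_{t\ge1:\ j_t\ge4}\lambda\big(Sj_{t-1}^{-5}\big)\le23\,\lambda(S).
\]
Since $5\cdot0.9^{29}<1/4$, \eqref{eq:decay} gives $j_t^{-1/4}\le j_{t+29}^{-5}$. Also $j_{t+30}\ge4$ when $t\le m-32$. The terms of \eqref{eq:ladder} with $t\le m-32$ therefore sum to at most $23\lambda(S)$. There are at most $32$ other terms, each at most $\lambda(S)$.
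\end{proof}

\begin{lemma}\label{lem:equiv}
Every profile satisfies $\Psi(w)\le166\big(\lambda(W)+\Tcal(\{w_k/k^3\})\big)$.
\end{lemma}
\begin{proof}
Define $S$ by $\lambda(S)=\lambda(W)+\Tcal(\{w_k/k^3\})$, and apply Lemma~\ref{lem:ladder} with $j_0\in[n,2n)$. In $\Tcal(\{w_k/k\})$, step $t$ of the chain $n,j_1,\dots,j_m$ costs at most $\lambda(j_{t-1}w_{j_t}/j_t)\le3\lambda(Sj_t^{-1/4})$. Now sum over $t$.
\end{proof}

\section{Proof of the Upper Bound in the Fixed Confidence Setting}
\label{app:fc}

\subsection{Joint Deviations}

In both algorithms, the starting times of the batches are fixed in advance. A \emph{slot} is a pair of an arm and a batch. If a slot of arm $i$ has $N$ pulls with mean $x$, put $Z=\sqrt N(x-\mu_i)$, with $Z=0$ when $N=0$.

\begin{lemma}\label{lem:conc}
Fix $M$ slots. The probability that some set of at most $K$ of them has $\sum Z^2\ge x$ is at most $(2M)^Ke^{-x/4}$.
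\end{lemma}
\begin{proof}
Order the slots by starting time. The size of a slot is determined by the rewards in earlier slots, so $Z$ is $1$-sub-Gaussian conditionally on those rewards. With $g$ an independent standard normal variable, its conditional law satisfies
\[
\EE e^{Z^2/4}=\EE e^{gZ/\sqrt2}\le\EE e^{g^2/4}=\sqrt2.
\]
By iteration and Markov's inequality, a fixed set of $\min\{K,M\}$ slots has $\sum Z^2\ge x$ with probability at most $2^{K/2}e^{-x/4}$. There are at most $M^K$ such sets.
\end{proof}

Call an epoch \emph{good} if every set of at most $K$ of its slots has $\sum Z^2<\Lambda$. Call an arm \emph{$q$-valid} if its current record has $|x_i-\mu_i|<\rho_{i,q}$. At every moment of a good epoch, at most $q-1$ arms fail to be $q$-valid. In particular all arms are $1$-valid, so step~4 can return only the best arm.

\subsection{The Progress Made by a Batch}

Fix a good epoch, and let $w_i=16\Lambda\Delta_i^{-2}$. Define $G(J)=2J\,h(2J)^2$.

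\begin{lemma}\label{lem:batch}
Let $S\ge W$, let $q\le K$ be a power of two, and let $J\ge q$. Suppose that at most $J$ arms have $N_i<w_i/q$ when $\Batch(S,\gamma)$ starts. When it ends, all but at most $q-1$ arms have
\[
N_i\ge\gamma\min\{w_i,\ S/G(J)\}.
\]
\end{lemma}
\begin{proof}
We use the records at the start of the batch. We first show that $\hat\theta\le\mu_1$. Consider the term of $f_i(\mu_1)$ with index $q'$. If $i\ge2$ is $q'$-valid, then $\mu_1-x_i+\rho_{i,q'}\ge\Delta_i$, and the term is at most $w_i$. Fewer than $q'$ arms are not $q'$-valid, and for them the term is at most $S/(q'h(q'))$. Also $f_1\le S$. Hence
\[
\sum_if_i(\mu_1)\le S+W+\sum_{q'}S/h(q')\le4S,
\]
as required.

Call $x_i+2\rho_{i,q}$ the \emph{index} of arm $i$. A $q$-valid arm $i\ge2$ with $N_i\ge w_i/q$ has $\rho_{i,q}\le\Delta_i/4$, so its index is below $\mu_1$. Thus at most $(q-1)+1+J\le2J$ arms have index at least $\mu_1$. Each of them has $\rk_{i,q}\le2J$, and so $v_i\ge S/G(J)$.

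Now let $i$ be a $q$-valid arm with index below $\mu_1$. Then $\mu_i+\rho_{i,q}<\mu_1$, so $i\ge2$ and $\rho_{i,q}<\Delta_i$. It follows that $\hat\theta-x_i+\rho_{i,q}\le\Delta_i+2\rho_{i,q}\le3\Delta_i$. Therefore $v_i\ge9f_i(\hat\theta)\ge\min\{w_i,S/(qh(q))\}$.

Every $q$-valid arm thus has $v_i\ge\min\{w_i,S/G(J)\}$. After the batch, $N_i\ge\max\{1,\lfloor2\gamma v_i\rfloor\}\ge\gamma v_i$.
\end{proof}

Say that the records are \emph{$j$-ready} if at most $2j-2$ arms have $N_i<w_i/j$. The counts $N_i$ never decrease within an epoch, so readiness persists whatever the other lanes do. If the records are $1$-ready, then $\rho_{i,1}\le\Delta_i/4$ for all $i$. In that case step~4 returns arm $1$, since for $i\ge2$,
\[
x_1-\rho_{1,1}>\mu_1-\Delta_2/2\ge\mu_i+\Delta_i/2>x_i+\rho_{i,1}.
\]
Let $C_1\ge1$ be a constant such that $G(2G(2j))\le C_1j^{9/8}$ for all $j\ge1$.

\begin{lemma}\label{lem:stage}
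Let $S\ge W$. Let $j'<j\le K$ be powers of two with $j^{9/8}w_{j'}\le3S(j')^{1/4}$, and let $\gamma\ge3C_1(j')^{-1/2}$. If the records are $j$-ready, then after two successive runs of $\Batch(S,\gamma)$ they are $j'$-ready.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:batch} to the first run with $q=j$ and $J=2j$. At most $G(2j)$ arms have $w_i>S/G(2j)$, and $\gamma\ge1/j'$. After this run, therefore, at most $j+G(2j)\le2G(2j)$ arms have $N_i<w_i/j'$.

Apply the lemma to the second run with $q=j'$ and $J=2G(2j)$. All but $j'-1$ arms then have
\[
N_i\ge\gamma\min\{w_i,\ S/(C_1j^{9/8})\}\ge\min\{w_i,w_{j'}\}/j'.
\]
The minimum on the right equals $w_i$, except possibly for the $j'-1$ arms with $i<j'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fc}}

A pull of duration $t$ holds a fraction $1/\lambda^{-1}(t)$ of the resource. Since $\Batch(S,\gamma)$ makes at most $80\gamma S$ pulls, every batch fits in its share. Set $C_2=480C_1$. Let $X=0$ if $\log(1/\delta)\ge n\log(2n)$, and let $X=\ell\lambda(H\ell^5)$ otherwise. We first show that a good epoch returns an arm whenever
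\begin{equation}\label{eq:enough}
\tau\ge C_5\big(\Psi_\mu(L_s)+X\big),
\end{equation}
where $C_5$ is large enough in terms of $C_2$ and $C_4$.

\textbf{Warm-up:}
We claim that the records are $K$-ready after step~2. This is trivial if $K\ge n$, which covers the case $X=0$. Otherwise $\Lambda/K\le C_4\ell$. Then $80\bar\gamma W\le CC_4H\ell^5$, so \eqref{eq:enough} gives $\bar S\ge W$.

Let $J$ be the number of arms with $N_i<w_i/K$ before some warm-up batch, and suppose $J>2K-2$. Then $K\le J\le n$ and $G(J)\le2J\ell^4$. By Lemma~\ref{lem:batch} with $q=K$, all but $K-1$ arms have $N_i\ge\min\{w_i,2W/J\}/K$ after the batch. At most $J/2$ arms have $w_i>2W/J$, so the new count is at most $K-1+J/2$. Each batch thus at least halves a positive excess $J-(2K-2)$. This excess is an integer and $2^\ell>n$, which proves the claim.

\textbf{Lanes:}
By \eqref{eq:enough}, $\lambda(S)\ge\tau/C_2\ge\Psi(w)$. Hence Lemma~\ref{lem:ladder} applies with $j_0=K$, and its sequence has $m\le\ell$ steps. Put $\beta_p=\lambda^{-1}(2^{-p}\tau)/\lambda^{-1}(\tau)$. Then $\beta_0=1$, and concavity gives $\beta_p\le2^{-p}$. Therefore
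\[
\gamma_p=C_22^{-p}\beta_p/160\ge3C_1\beta_p^2.
\]
For step $t$, take the largest $p\le P$ with $\beta_p\ge j_t^{-1/4}$. By Lemma~\ref{lem:stage}, two batches of lane $p$ turn $j_{t-1}$-ready records into $j_t$-ready records. Including the wait for the first of them to start, this takes time at most $3\cdot2^{-p}\tau$.

If $p=P$, this time is at most $3\tau/\ell$. If $p<P$, then $\beta_{p+1}<j_t^{-1/4}$, so the time is at most $6\lambda(C_2Sj_t^{-1/4})$. By \eqref{eq:ladder}, the records are $1$-ready after time $3\tau+330C_2\lambda(S)\le C_3\tau$, where $C_3=\lceil3+330C_2\rceil$. The epoch then returns the best arm.

\textbf{Correctness:}
An epoch has at most $n(1+\ell+C_32^{P+1})\le(2n)^C$ slots, and $K\log(2n)\le2L_s$. By Lemma~\ref{lem:conc}, a large enough $C_4$ makes epoch $s$ good except with probability $e^{-L_s}=\delta/(2ns^2)$. With probability at least $1-\delta$, all epochs are good.

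\textbf{Time Complexity:}
Let $T_0=\Psi_\mu(\bar L)+X$. Using the chain with one step, we have
\[
\lambda(n)\le T_0\le(2H\bar L+H\ell^6)\lambda(n).
\]
Let $s_0$ be the first epoch with $\tau\ge T_0$. This epoch has $\tau\le2T_0$, and the display gives $\log s_0\le C\bar L$. Hence $L_{s_0+i}\le C(1+i)\bar L$ for $i\ge0$. In epoch $s_0+i$, the right side of \eqref{eq:enough} is at most $C(1+i)T_0$, while the left side is at least $2^iT_0$. So \eqref{eq:enough} holds for some $i\le C$. An epoch lasts at most $(C_3+2)\tau$ and $\tau$ doubles, so the total time is at most $CT_0$. \qed

\section{Proof of the Lower Bound in the Fixed Confidence Setting}
\label{app:lb}

We use two standard inequalities, valid for probability measures $P,Q$ and an event $A$:
\begin{align}
Q(A)+P(A^c)&\ge\tfrac12e^{-\KL(Q\|P)},\label{eq:bh}\\
Q(A)\ge\tfrac12\ &\Longrightarrow\ P(A)\ge\tfrac14e^{-2\KL(Q\|P)}.\label{eq:fano}
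\end{align}
The first is the Bretagnolle--Huber inequality \citep[Theorem~14.2]{LS20}. The second follows from data processing, which gives $\KL(Q\|P)\ge Q(A)\log(1/P(A))-\log2$.

\subsection{Proof of Theorem~\ref{thm:lb}}

Let $L=\log(1/\delta)\ge\log16$ and $w_k=L\Delta_k^{-2}$. We observe the algorithm up to time $T$ and count only the pulls that end by then. Their number is bounded, by Lemma~\ref{lem:cap}. By Lemma~\ref{lem:equiv}, it suffices to prove
\[
T\ge\lambda(W/8)\qquad\text{and}\qquad T\ge\Tcal(\{y_k\}),\quad\text{where }y_k=w_k/(4k^3).
\]

\textbf{Total work:}
For $k\ge2$, raise the mean of arm $k$ to $\mu_1+\Delta_k\le1$. Arms $1,\dots,k-1$ now have ranks $2,\dots,k$ and gaps at least $\Delta_k$. The later arms keep their ranks and have larger gaps. So (ii) applies to the new instance.

Let $M_k$ be the number of pulls of arm $k$. The divergence from the law under $\mu$ to the law under the new instance is $2\Delta_k^2\EE_\mu M_k$. Apply \eqref{eq:bh} with $A^c$ the event that arm $1$ is returned by time $T$. This gives $2\Delta_k^2\EE_\mu M_k\ge\log(1/(4\delta))\ge L/2$. Summing over $k\ge2$ and using Lemma~\ref{lem:cap}, we obtain $\lambda^{-1}(T)\ge W/8$.

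\textbf{A schedule for revealing the ranks:}
Let $V(b)$ be the minimum in \eqref{eq:dp} over sequences that end at $b$ instead of $1$. Thus $V(n)=0$ and $V(1)=\Tcal(\{y_k\})$. Since $y$ is nonincreasing, cutting a sequence short at $b$ does not raise its cost. Hence $V$ is nonincreasing. Appending a step shows that
\begin{equation}\label{eq:bellman}
V(b-1)-V(a)\le\lambda(ay_b)\qquad(2\le b\le a\le n).
\end{equation}
Suppose, for a contradiction, that $T<V(1)$. For $t\le T$, let $\kappa(t)$ be the $b\in\{2,\dots,n\}$ with $V(b)\le t<V(b-1)$. The function $\kappa$ is nonincreasing.

Give the arms uniformly random ranks $\pi$. Under $P$, a pull of arm $i$ has mean $\mu_{\pi(i)}$. Under $Q$, a pull of arm $i$ that ends at time $t$ has mean $\mu_{\pi(i)\vee\kappa(t)}$. In both cases independent standard Gaussian noise is added. We regard $P$ and $Q$ as joint laws of $\pi$, the algorithm's random seed, and the observations.

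Let $A$ be the event that the arm of rank $1$ is not returned by time $T$. By (i), $P(A)\le\delta$. Under $Q$, the observations depend on $\pi$ only through $\pi\vee2$, so $Q(A)\ge1/2$. By \eqref{eq:fano},
\begin{equation}\label{eq:need}
\KL(Q\|P)\ge L/2-\log2\ge L/4.
\end{equation}

\textbf{The divergence is small:}
A pull that starts at time $s$ and ends at time $t$ has \emph{type} $(a,b)=(\kappa(s),\kappa(t))$. Let $M_{a,b}$ be the number of pulls of this type. In the chain rule for $\KL(Q\|P)$, such a pull contributes at most $\Delta_b^2/2$ if its arm has rank at most $b$, and nothing otherwise.

Under $Q$, all pulls started while $\kappa=a$, together with their arms and end times, are determined by the seed, the noise and $\pi\vee a$. Given these, the top $a$ ranks are in uniformly random order. Each such pull therefore falls on a rank at most $b$ with conditional probability at most $b/a$. It follows that
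\begin{equation}\label{eq:kl}
\KL(Q\|P)\le\sum_{b=2}^n\frac{b\Delta_b^2}{2}\ \EE_Q\sum_{a\ge b}\frac{M_{a,b}}a.
\end{equation}

We bound the inner sum on every sample path. Pulls of type $(b,b)$ lie in a window of length at most $\lambda(by_b)$, by \eqref{eq:bellman}. Lemma~\ref{lem:cap} then gives $M_{b,b}/b\le y_b$.

A pull of type $(a,b)$ with $a>b$ lasts at most $\lambda(ay_b)$, again by \eqref{eq:bellman}. It therefore holds a fraction at least $1/(ay_b)$ of the resource. It starts before $V(b)$ and ends no earlier than $V(b)$. For fixed $b$, all these pulls are thus running together just before time $V(b)$, and their fractions sum to at most $1$. Hence $\sum_{a>b}M_{a,b}/a\le y_b$.

Substituting in \eqref{eq:kl} gives
\[
\KL(Q\|P)\le\sum_{b=2}^nb\Delta_b^2y_b=\frac L4\sum_{b=2}^nb^{-2}<\frac L4,
\]
which contradicts \eqref{eq:need}. \qed

\section{Proofs for the Fixed Deadline Setting}

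\subsection{Analysis of Algorithm~\ref{alg:fd}}

For a schedule, put $K=b_{r_0}$ and $b_0=n$. Call the schedule \emph{admissible} if
\begin{enumerate}
\item[(A1)] $\gamma_1=\dots=\gamma_{r_0}$, and $\gamma_r=1$ for $r\ge R-1$;
\item[(A2)] $\gamma_r\min\{b_r,K\}\ge1$ for all $r\geq 1$;
\item[(A3)] $\sum_{r_0<r<R}(\gamma_{r-1}b_r)^{-1/2}\le16$.
\end{enumerate}

\begin{lemma}\label{lem:error}
With an admissible schedule, the error probability is at most $(2nR)^{2K}\exp(-2^{-15}E_w(\mu))$.
\end{lemma}
\begin{proof}
Write $E=E_w(\mu)$. By Lemma~\ref{lem:conc}, it suffices to show that arm $1$ is returned whenever
\begin{equation}\label{eq:good}
\text{every set of at most $2K$ slots has }\textstyle\sum Z^2<2^{-13}E.
\end{equation}
Suppose that it is not. Then arm $1$ is suspended in some round $r$, in a position $k\ge2b_r$, and is never reactivated afterwards. Let $z=w_{\lfloor k/2\rfloor}$ be its label, and put $d=\sqrt{E/z}$. Each active arm was pulled at least $\gamma_rw_{b_r}\ge\gamma_rz$ times in round $r$.

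We claim that $x_1\le\mu_1-d/2$ in round $r$. Of the $k-1$ arms ahead of arm $1$, at least $k-\lfloor k/2\rfloor\ge b_r$ have true rank greater than $\lfloor k/2\rfloor$. By the definition of $E$, their gaps are at least $d$. If the claim failed, each of them would be overestimated by $d/2$, and would have $Z^2\ge\gamma_rE/4$. By (A2), any $\min\{b_r,K\}$ of them would violate \eqref{eq:good}. This proves the claim.

If $\gamma_r=1$, the claim itself violates \eqref{eq:good}. So $\gamma_r<1$. By (A1), it follows that $r<R-1$ and that $R-1$ is an appeal round. In round $R-1$, arm $1$ is pulled at least $z$ times, so \eqref{eq:good} gives $x_1>\mu_1-d/4$. The scores of arm $1$ in the appeal rounds after $r$ telescope, and their sum exceeds $\sqrt z\,d/4=\sqrt E/4$.

Consider one such round $t$, in which arm $1$ has a score $\xi>0$. Since it is not reactivated, $b_t\le K$ arms have scores at least $\xi$. For each such arm $i$, the old and new estimates both rest on at least $\gamma_{t-1}z_i$ pulls. Indeed, the old estimate comes from round $t-1$, unless $t=r_0+1$, and in that case all earlier doses are equal. Thus $\xi^2\le2(Z_{\rm old}^2+Z_{\rm new}^2)/\gamma_{t-1}$ for each of these arms. Summing over them and using \eqref{eq:good} gives
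\[
\xi\le2^{-6}\sqrt E\,(\gamma_{t-1}b_t)^{-1/2}.
\]
By (A3), the scores of arm $1$ sum to at most $\sqrt E/4$, a contradiction.
\end{proof}

If $w_n<K$, then $E_w(\mu)<K$ on every instance, and the bound of Lemma~\ref{lem:error} exceeds $1$. In that case we return an arbitrary arm at once. We may thus assume $w_n\ge K$ from now on.

\begin{lemma}\label{lem:size}
Let $U=2W+\sum_{r=1}^Rb_rw_{b_r}$. With an admissible schedule, round $r$ makes at most $6\gamma_rb_{r-1}w_{b_r}$ pulls of active arms and at most $2\gamma_rU$ pulls of suspended arms.
\end{lemma}
\begin{proof}
By (A2), $\gamma_rw_n\ge1$, so rounding up at most doubles each count. At most $3b_{r-1}-1$ arms are active in round $r$, which gives the first bound.

For the second, we bound the sum of all labels ever assigned. The positions in $[2b_1,n]$ in round $1$, and those in $[2b_r,2b_{r-1})$ in rounds $r\ge2$, are disjoint. They contribute at most $\sum_{k=2}^nw_{\lfloor k/2\rfloor}\le2W$. The remaining positions of round $r\ge2$ lie in $[2b_{r-1},3b_{r-1})$ and contribute at most $b_{r-1}w_{b_{r-1}}$.
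\end{proof}

\subsection{Proof of Theorem~\ref{thm:fd}}

\textbf{Part (a):}
Let $S=\lambda^{-1}(\Psi(w))$, and take the sequence $j_0=K,j_1,\dots,j_m$ from Lemma~\ref{lem:ladder}. The schedule begins with $r_0=\ell_K$ rounds of dose $1/K$, in which $b_r=2^{\ell_K-r}K$. For each $t=1,\dots,m$, it continues with a pair of rounds of dose $j_t^{-1/2}$. The first round of the pair has $b_r=j_{t-1}$, and the second has $b_r=j_t$.

Conditions (A1) and (A2) are immediate. In (A3), the first appeal round contributes $1$. The others contribute terms $j_t^{-1/4}$, at most two for each $t$. The sum is at most $1+2/(1-2^{-1/4})<16$. Since $R\le3\log_2(2n)$, Lemma~\ref{lem:error} gives the error bound.

Summing over powers of two $j\le n$, monotonicity gives $\sum_jjw_j\le2W$. Each power occurs at most twice among the $b_r$, so $U\le6W$. By Lemma~\ref{lem:size}, the first $\ell_K$ rounds make at most $CW/K$ pulls in total. By Jensen's inequality they take time at most $C\ell_K\lambda(W/(K\ell_K))$. By \eqref{eq:ladder}, each round of pair $t$ makes at most
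\[
Cj_t^{-1/2}\big(W+j_{t-1}w_{j_t}\big)\le CSj_t^{-1/4}
\]
pulls, and the pairs take total time at most $C\lambda(S)=C\Psi(w)$. For the largest $K$ we have $\ell_K=1$, which gives the last assertion.

\textbf{Part (b):}
Apply Theorem~\ref{thm:lb} with $\delta=e^{-L}$, $\mu_1=1/2$ and $\Delta_k=\sqrt{L/w_k}\le1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:fib}}

Write $\nu=n^{1/(F_{R+2}-1)}$.

\textbf{Part (a):}
Let $g=\lceil\nu\rceil$ and $J_s=8^sg^{F_{s+2}-1}$ for $s\ge0$. Then $J_0=1$, $J_1=8g$, $J_R\ge n$, and
\[
\frac{J_{s+1}}{J_sJ_{s-1}}=8^{2-s}g\qquad(s\ge1).
\]
Let $R'\le R$ be the least index with $J_{R'}\ge n$, so that $R'\le C\log n$. Run Algorithm~\ref{alg:fd} for $R'$ rounds with the harmonic profile and
\[
r_0=1,\qquad b_{R'-s}=J_s\ \ (0\le s<R'),\qquad \gamma_{R'}=1,\qquad\gamma_{R'-s}=4^{s-1}/J_{s-1}\ \ (1\le s<R').
\]
Since $J_s\ge8J_{s-1}$, the doses are nondecreasing and (A1) and (A2) hold. An appeal round $r=R'-s$ has $\gamma_{r-1}b_r=4^s$, so (A3) holds as well.

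For this profile, $U\le2W+R'u\le Cu\log n$, and the doses sum to at most $3$. By Lemma~\ref{lem:size}, the total number of pulls is at most
\[
6U+6uJ_1+6u\sum_{s\ge1}4^{s-1}8^{2-s}g\le Cu\,\Gamma(n,R).
\]
Choose $u=cB/\Gamma(n,R)$ so that this is at most $B$. Lemma~\ref{lem:error}, with $K<n$ and $E_w=u/H_2$, gives the result.

\textbf{Part (b):}
We prove one bound for each term of $\Gamma$. First let $\mu_1=1/2$ and $\Delta_k^2=k/\bar H$ for $k\ge2$. Let $M_k$ be the number of pulls of arm $k$. Since $\sum_k\EE_\mu M_k\le B$, some $k\ge2$ has $k\,\EE_\mu M_k\le CB/\log n$. Raise the mean of this arm to $\mu_1+\Delta_k$. As in Appendix~\ref{app:lb}, the ordered gaps do not decrease, so both instances have $H_2\le\bar H$. The divergence is $2\Delta_k^2\EE_\mu M_k$. By \eqref{eq:bh}, one of the two instances has error probability at least $\frac14\exp(-CB/(\bar H\log n))$. This is the argument of \citet{CL16}, and it suffices if $\nu<2$.

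If $\nu\ge2$, let $g=\lfloor\nu/2\rfloor\ge\nu/4$. Define
\[
a_0=n,\qquad a_{R-s}=2^{F_{s+1}}g^{F_{s+2}-1}\quad(-1\le s<R),
\]
so that $a_R=2$ and $a_{R+1}=1$. Since $F_{R+1}\le F_{R+2}-1$, the same formula at $s=R$ gives a number at most $(2g)^{F_{R+2}-1}\le n$. The Fibonacci recurrence therefore yields
\begin{equation}\label{eq:fibrec}
a_{r-1}\ge g\,a_r\,a_{r+1}\qquad(1\le r\le R).
\end{equation}
Let $\mu_1=1/2$, and let $\Delta_k^2=a_r/\bar H$ for $a_{r+1}<k\le a_r$ and $0\le r\le R$. This instance has $H_2\le\bar H$.

Give the arms uniformly random ranks $\pi$, and let $P$ be the resulting law. Under $Q$, a pull of arm $i$ in batch $r$ has mean $\mu_{\pi(i)\vee a_r}$ instead. The two means differ only if $\pi(i)\le a_{r+1}$, and then by at most $\sqrt{a_r/\bar H}$. Under $Q$, the content of batch $r$ depends on $\pi$ only through $\pi\vee a_{r-1}$. As in \eqref{eq:kl}, a pull in batch $r$ therefore contributes to $\KL(Q\|P)$, in conditional expectation, at most
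\[
\frac{a_{r+1}}{a_{r-1}}\cdot\frac{a_r}{2\bar H}\le\frac1{2g\bar H},
\]
by \eqref{eq:fibrec}. Hence $\KL(Q\|P)\le B/(2g\bar H)$.

Since $a_R=2$, the algorithm misses the arm of rank $1$ with $Q$-probability at least $1/2$. By \eqref{eq:fano}, some relabeling of the instance has error probability at least $\frac14\exp(-4B/(\nu\bar H))$. The larger of the two bounds proves the claim. \qed

\end{document}
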